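# A Fair-Coin Proof of the MacWilliams Formula for the Undetectable Errors of Qubit Stabilizer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forlivesi, Valentini, and Chiani base their performance analysis of qubit stabilizer codes on a formula that gives the weight enumerator (WE) of the undetectable errors in terms of that of the stabilizer. We prove this formula for every qubit stabilizer code by using one observation twice: a random element of a group of Pauli operators anticommutes with a fixed Pauli operator either never or half of the time. The proof evaluates no trace, character sum, or rank, and it assumes no MacWilliams identity. We then derive their general and CSS bounds on the number of uncorrected errors of lowest weight from a single injection, assuming perfect syndromes and deterministic minimum weight decoding. For unrotated surface codes with separate $X$ and $Z$ decoding, this gives a smaller closed form bound with less counting.

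## 1 Introduction

Quantum codes are designed for logical error rates that are often too small to be simulated, so estimates based on counting are valuable. The objects to count are the undetectable errors, which alter the encoded state and leave the syndrome at zero. Forlivesi, Valentini, and Chiani [1] express their WE through that of the stabilizer [1, Eqs. (15)–(17)], and use it to bound the logical error rate. This formula is the main result that we reprove. It is a form of the MacWilliams identity [2], whose quantum version is due to Shor and Laflamme [3] and Rains [4]. Its role in error detection was studied in [5].

The derivation in [1] introduces two enumerators defined by traces. It then imports three results: one to interpret each enumerator, and the quantum MacWilliams identity to relate them. The shortest complete proof known to us is the character sum [6–8], which has two steps. First, orthogonality turns membership in the normalizer into an average of signs. Second, the signed sum over all errors is factored and evaluated qubit by qubit. Chang and Wolf [9] gave a probabilistic proof for classical codes, in which the second step becomes the computation of the probability that a parity check fails. A different route compares dimensions on each subset of coordinates and then sums over the subsets [2, 4, 5, 10]. Recent treatments use the fidelity of a depolarized state [11], twisted Fourier analysis [12], or spin representations [13].

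In this paper we remove the second step. We generate the depolarizing noise from random erasures, which makes the error a uniform element of a group, just like a random stabilizer. The first step can then be applied to either of the two, and comparing the answers gives the identity. The character proof is already short, so the saving is one computation out of two. Counting a probability in two ways is the idea of [9], and describing depolarization by erasures is standard. We claim only the symmetric argument that results from combining them, which we have not seen elsewhere.

Our contributions are the following:

- we prove the WE formula of [1] for all qubit stabilizer codes, from the definitions;
- for deterministic minimum weight decoders with perfect syndromes, we obtain the bounds (25)–(27) of [1] from one injection, where the last bound needs separate $X$ and $Z$ decoders that break ties in the same way;
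- we show that the Calderbank–Shor–Steane (CSS) bound of [1] holds for every stabilizer code under joint minimum weight decoding;
- we tighten the closed form bound for unrotated surface codes under separate decoding.

The last three items rest on the familiar device of splitting a logical operator into an error and its correction [1, 14–17]. We do not revisit the parts of [1] on exact rates of short codes, asymmetric codes and channels, or noisy syndrome extraction.

Sections 2 and 3 fix the notation for codes and decoders. Section 4 contains the proofs, and Section 5 compares the resulting bounds numerically.

## 2 Preliminaries and Background

### 2.1 Quantum Stabilizer Codes

We count Pauli operators up to phase, so they form the group $\mathcal P=\{I,X,Y,Z\}^n$. The support of $E\in\mathcal P$ is the set of qubits on which it differs from $I$, and the weight $|E|$ is the size of the support. For a set $T$ of qubits, $\mathcal P_T$ is the subgroup of operators supported in $T$. Each of $X,Y,Z$ anticommutes with the other two. Hence an operator commutes with all of $\mathcal P_T$ exactly when it is the identity on $T$.

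An $[[n,k]]$ code is specified by its stabilizer $\mathcal S$, a subgroup of $\mathcal P$ with $2^{n-k}$ mutually commuting elements. The syndrome of an error lists the generators of $\mathcal S$ with which it anticommutes. The errors with zero syndrome form the normalizer $\mathcal N\supseteq\mathcal S$. The code is CSS if $\mathcal S$ is generated by $X$-type operators, which contain only $I$ and $X$, and $Z$-type operators, which contain only $I$ and $Z$. A CSS code is dual-containing if the two types of generators can be chosen with the same supports.

We will use the following form of orthogonality.

**Fair-coin rule.** *Let $\mathcal H$ be a subgroup of $\mathcal P$ and let $Q\in\mathcal P$. A uniformly random element of $\mathcal H$ anticommutes with $Q$ with probability $0$ if $Q$ commutes with all of $\mathcal H$, and with probability $1/2$ otherwise.*

Indeed, if some $H\in\mathcal H$ anticommutes with $Q$, multiplication by $H$ exchanges the elements of $\mathcal H$ that commute with $Q$ and those that do not.

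### 2.2 Quantum Topological Codes

The unrotated $[[d^2+(d-1)^2,1,d]]$ surface code [14] has its qubits on the edges of a grid with $d$ rows. There are $d$ columns of horizontal edges, separated by $d-1$ columns of vertices. Consecutive vertices in a column are joined by a vertical edge. The $X$-type generators sit on the vertices and the $Z$-type generators on the faces.

A $Z$-type operator lies in $\mathcal N$ when its support has even degree at every vertex. It then meets all columns of horizontal edges with the same parity, and it lies outside $\mathcal S$ exactly when this parity is odd. Passing to the dual grid exchanges $X$ and $Z$.

## 3 Quantum Codes with Minimum Weight Decoding

A decoder assigns to each syndrome a correction $\hat E$ with that syndrome. It fails on $E$ if $E\hat E\notin\mathcal S$. Throughout, syndromes are perfect and decoders are deterministic.

**Definition 1.** A *joint* minimum weight (MW) decoder returns a lightest operator with the observed syndrome. A *separate* MW decoder for a CSS code treats the $X$-type and $Z$-type parts of the error independently. For each part it returns a lightest operator of that type with the syndrome of that part.

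Ties may be broken by any fixed rule. Minimum weight perfect matching on a surface code is a separate MW decoder.

**Definition 2.** For a code with $k\ge1$ and distance $d$, let $t=\lfloor(d-1)/2\rfloor$. We denote by $F$ the number of errors of weight $t+1$ on which the decoder fails.

The fraction of errors of weight $t+1$ that are corrected is

$$\beta_{t+1}=1-\frac{F}{3^{t+1}\binom n{t+1}}. \tag{1}$$

Both decoders correct all errors of weight at most $t$, because an error (or one of its two parts) times its correction then has weight at most $2t<d$. On the depolarizing channel with physical error rate $\rho$, the logical error rate therefore satisfies

$$\rho_{\mathrm L}\le F\left(\frac\rho3\right)^{t+1}(1-\rho)^{n-t-1}+\sum_{j=t+2}^n\binom nj\rho^j(1-\rho)^{n-j}. \tag{2}$$

## 4 Undetectable Errors Weight Enumerator from Random Erasures

### 4.1 Undetectable Error WE

**Definition 3.** The *undetectable errors*, or *logical operators*, are the elements of $\mathcal N\setminus\mathcal S$. We write $L_w$ for the number of those with weight $w$, and $L(z)=\sum_w L_wz^w$.

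Following [1], let $A(z)=\sum_wA_wz^w$ and $B(z)=\sum_wB_wz^w$, where $A_w$ is $4^k$ times the number of stabilizers of weight $w$, and

$$B_w=\frac1{2^n}\sum_{\ell=0}^n\sum_{s=0}^w\binom\ell s\binom{n-\ell}{w-s}(-1)^s3^{w-s}A_\ell .$$

By the binomial theorem, this definition reads

$$B(z)=\frac{4^k}{2^n}\sum_{S\in\mathcal S}(1-z)^{|S|}(1+3z)^{n-|S|}. \tag{3}$$

**Theorem 1.** *Every $[[n,k]]$ qubit stabilizer code satisfies*

$$L(z)=\frac1{2^k}B(z)-\frac1{4^k}A(z). \tag{4}$$

*Proof.* Fix $0<z<1$. Erase each qubit independently with probability $4z/(1+3z)$, and call the erased set $T$. Draw $E$ uniformly from $\mathcal P_T$ and, independently, $S$ uniformly from $\mathcal S$.

Apply the fair-coin rule to $\mathcal S$ with $E$ fixed, and then to $\mathcal P_T$ with $S$ and $T$ fixed. This gives

$$\Pr\{E\notin\mathcal N\}\;=\;2\Pr\{S\text{ and }E\text{ anticommute}\}\;=\;\Pr\{S\text{ is not the identity on }T\}. \tag{5}$$

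The entries of $E$ are independent. Each of $X,Y,Z$ has probability $z/(1+3z)$, and $I$ has probability $1/(1+3z)$. Also, a qubit escapes erasure with probability $(1-z)/(1+3z)$. Taking complements in (5) thus yields

$$\sum_{E\in\mathcal N}\frac{z^{|E|}}{(1+3z)^n}=\frac1{2^{n-k}}\sum_{S\in\mathcal S}\left(\frac{1-z}{1+3z}\right)^{|S|}.$$

By (3), this says $\sum_{E\in\mathcal N}z^{|E|}=B(z)/2^k$. Subtracting $\sum_{S\in\mathcal S}z^{|S|}=A(z)/4^k$ gives (4) for $0<z<1$, and hence as an identity of polynomials. ∎

For example, the stabilizer of the $[[7,1,3]]$ Steane code has one element of weight $0$, $21$ of weight $4$, and $42$ of weight $6$. Then (4) gives $L(z)=21z^3+126z^5+45z^7$.

*Remark on earlier proofs:* The first equality in (5) is the orthogonality step of the character proof. The second equality, which is the same rule again, replaces the evaluation of the signed sum. In particular, the factor $((1-z)/(1+3z))^{|S|}$ is simply the probability that no qubit of $S$ is erased. For a fixed $T$, equation (5) is the subset identity behind [2, 10], obtained here without counting dimensions.

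### 4.2 Bounds on $\beta_{t+1}$ from the WE

Set

$$c_t=\binom{2t+1}{t+1}=\frac12\binom{2t+2}{t+1},\qquad M=L_{2t+1}+L_{2t+2}.$$

For a CSS code, let $M_X$ and $M_Z$ be the numbers of $X$-type and $Z$-type logical operators among those counted by $M$.

**Theorem 2.** *Consider a qubit stabilizer code with $k\ge1$, perfect syndromes, and a deterministic decoder.*

*(a) For a joint MW decoder,*

$$F\le c_t\big[(t+2)L_{2t+1}+L_{2t+2}\big]\le2^{t+1}c_tM. \tag{6}$$

*(b) For a CSS code with a separate MW decoder,*

$$F\le2^{t+1}c_t(M_X+M_Z)\le2^{t+1}c_tM. \tag{7}$$

*(c) For a dual-containing CSS code with a separate MW decoder that uses the same rule for both types,*

$$F\le(2^{t+2}-1)\,c_tM_X\le\frac{2^{t+2}-1}{3}\,c_tM. \tag{8}$$

*Proof.* (a) Send each failing error $E$ of weight $t+1$ to the unordered pair $\{E,\hat E\}$. This map is injective: the two members share a syndrome, and the decoder tells us which of them is the correction. The product $\Lambda=E\hat E$ is a logical operator and $|\hat E|\le t+1$, so $|\Lambda|$ is $2t+1$ or $2t+2$. We count the possible pairs for a fixed $\Lambda$.

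- If the two supports are disjoint, they split the support of $\Lambda$ into parts of sizes $t+1$ and $t$, or $t+1$ and $t+1$. The split determines the pair, and in either case there are $c_t$ unordered splits.
- If the supports meet, their union has at most $2t+1$ qubits, so it is the support of $\Lambda$ and $|\Lambda|=2t+1$. Both factors then have weight $t+1$ and share exactly one qubit. On it they carry the two nonidentity Paulis different from that of $\Lambda$. We choose the support of one factor, the shared qubit in it, and its Pauli on that qubit, and then forget the order. This gives $c_t(t+1)\cdot2/2=(t+1)c_t$ pairs.

Summing over $\Lambda$ gives the first inequality of (6). The second follows from $t+2\le2^{t+1}$.

(b) Let $\mathcal F_X$ be the set of supports of the $X$-type errors of weight $t+1$ on which the decoder fails, and define $\mathcal F_Z$ likewise. Run the argument of (a) on $X$-type operators. The second case cannot occur, so $|\mathcal F_X|\le c_tM_X$. Similarly, $|\mathcal F_Z|\le c_tM_Z$.

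If the decoder fails on an error of weight $t+1$, it fails on one of its two parts, and that part must have weight $t+1$. So the error is a word in $\{X,Y\}$ on a member of $\mathcal F_X$, or a word in $\{Z,Y\}$ on a member of $\mathcal F_Z$. Only an all-$Y$ word can be of both kinds. Hence

$$F\le2^{t+1}\big(|\mathcal F_X|+|\mathcal F_Z|\big)-|\mathcal F_X\cap\mathcal F_Z|, \tag{9}$$

which implies (7).

(c) Now $\mathcal F_X=\mathcal F_Z$, so (9) gives the first inequality of (8). Take an $X$-type logical operator. The all-$Z$ word on its support is logical by symmetry. The all-$Y$ word is their product, and it is also logical, because the $X$-type part of a CSS stabilizer is a stabilizer. Thus $3M_X\le M$. ∎

*Remark on the bounds of [1]:* Observe that

$$\sum_{w=2t+1}^{2t+2}L_w\binom{w}{t+1}\Big/\left\lfloor\frac w{t+1}\right\rfloor=c_tM .$$

Through (1), the right-hand sides of (7) and (8) are therefore exactly the CSS bound (26) and the dual-containing bound (27) of [1]. By (6), the CSS bound holds for all stabilizer codes under joint decoding. The general bound (25) of [1] is $F\le3^{t+1}c_t(L_{2t+1}+2L_{2t+2})$, which is weaker. The common tie-breaking rule in (c) is not spelled out in [1]. It is what ensures that the two families of all-$Y$ errors coincide.

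*Remark on even distance:* Theorem 2 does not require $d$ to be odd. For even $d$, the CSS bounds in [1] drop the division by two. Theorem 2 shows that it can be kept.

### 4.3 Closed Form Bound for Surface Codes

For the unrotated surface code of distance $d\ge2$ with a separate MW decoder, we claim that

$$F\le2^{t+1}c_t\times\begin{cases}2d+4(d-1)^2,& d\text{ odd},\\ 2d,& d\text{ even}.\end{cases} \tag{10}$$

To prove this, take a $Z$-type logical operator of weight at most $d+1$. It meets each of the $d$ columns of horizontal edges an odd number of times, hence exactly once. Let $r_1,\dots,r_d$ be the rows where it does so. The degree conditions in the $j$th column of vertices force its vertical edges there to be exactly those between rows $r_j$ and $r_{j+1}$. Conversely, every sequence of rows gives a logical operator in this way, of weight

$$d+\sum_{j=1}^{d-1}|r_{j+1}-r_j| .$$

There are $d$ constant sequences, which have weight $d$. There are $2(d-1)^2$ sequences with a single unit step, which have weight $d+1$. The same counts hold for $X$-type operators, so (10) follows from (7).

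The corresponding factors in [1] are $2d+4d(d-1)$ for odd $d$ and $4d$ for even $d$. The former requires counting the logical operators that mix Pauli types, which (7) makes unnecessary.

## 5 Numerical Results

By (2), the logical error rate on the depolarizing channel is at most $(F/3^{t+1})\rho^{t+1}+O(\rho^{t+2})$. Table 1 compares bounds on the coefficient $F/3^{t+1}$ under separate MW decoding.

**Table 1.** Coefficient of $\rho^{t+1}$, rounded to one decimal.

| Code | $t+1$ | Formulas of [1] | Eq. (8) or (10) | Exact value reported in [1] |
|---|---|---|---|---|
| $[[7,1,3]]$ Steane | 2 | 16.3 | 16.3 | 16.3 |
| $[[13,1,3]]$ surface | 2 | 40.0 | 29.3 | 18.7 |
| $[[41,1,5]]$ surface | 3 | 266.7 | 219.3 | 149.3 |
| $[[85,1,7]]$ surface | 4 | 1258.3 | 1092.3 | – |
| $[[181,1,10]]$ surface | 5 | 663.7 | 331.9 | – |

The third column is our own evaluation of the formulas of [1]. For the $[[85,1,7]]$ code, the abstract of [1] quotes 1215 instead.

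## 6 Conclusions

The WE formula for the undetectable errors of a qubit stabilizer code expresses the equality of two probabilities: that a depolarizing error has zero syndrome, and that a random stabilizer avoids the erasures that produced the error. Each equals one minus twice the probability that the error and the stabilizer anticommute. For deterministic MW decoding with perfect syndromes, the performance bounds then follow from the fact that a failing error can be recovered from the unordered pair it forms with its correction.
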